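# On the Realized Play of Stochastic Fictitious Play in Stochastic Games with Turn-based Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sayin (2022) proposed a stochastic fictitious play for stochastic games with turn-based controllers, in which epoch $t$ is played as a game with $t$ stages. His convergence theorem concerns stages at a fixed distance from the end of an epoch, which form a vanishing fraction of the play. This paper asks what happens at the other stages. For any two discount factors in $(0,1)$, we construct a four-state game in his class in which the play stays away from equilibrium at all but a vanishing fraction of the stages, however small the temperature is. If the discount factors differ, the two players even have identical stage-payoffs. We then show that slower growth of the epochs repairs the dynamics. With step sizes $(k+1)^{-\rho}$, $1/2<\rho<1$, and epochs of length about $\ln\ln t$, the play approaches equilibrium of the infinite-horizon game, up to the smoothing error, in every aperiodic game of the class.

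## 1. Introduction

Stochastic games (Shapley, 1953) describe long-run interactions in which actions affect both the current payoffs and the next state. A basic question is whether simple adaptive behavior leads the players to equilibrium. Variants of fictitious play and best-response dynamics do so in zero-sum and identical-interest stochastic games (Leslie et al., 2020; Sayin et al., 2022; Baudin and Laraki, 2022).

Sayin (2022) went beyond these two classes. In his setting, one player controls the transition at each state, each stage-game is zero-sum or identical-interest, and discount factors may differ. The players treat epoch $t$ as a $t$-stage game and keep separate beliefs for each *depth*, the number of stages left in the epoch. His theorem states that the beliefs at each fixed depth converge to a Nash distribution of the finite-horizon game.

This leaves open whether the players actually play an equilibrium, because a typical stage of epoch $t$ has depth of order $t$. There is reason to expect that they do. The beliefs at such a stage have been revised of order $t$ times, each depth faces a game in which stochastic fictitious play converges, and distant stages are discounted.

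In this paper, I show that the answer is negative (Theorem 1). Each depth eventually settles, but first passes a disturbance to the next one, and the disturbances fill almost the whole epoch. I also show that the same update rule does lead to equilibrium play if the epochs grow slowly, on a schedule that does not depend on the game (Theorem 2).

The closest positive results keep the horizon fixed. Sayin (2023) obtains near-equilibria of the infinite-horizon game from episodes of fixed length, with a truncation error that does not vanish during the run. Yorulmaz et al. (2026) obtain coarse correlated equilibria of general-sum games, for the empirical distribution of play, from a truncated horizon and depth-dependent step sizes. Theorem 2 needs an estimate that is uniform over a growing number of depths, all using the same step-size rule.

On the negative side, Zinkevich et al. (2005) showed that value iteration can cycle in turn-based general-sum games. Their cycles yield non-stationary equilibria, whereas Theorem 1 rules out those as well.

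The construction borrows several ideas. Using states as gates is standard in hardness proofs (Daskalakis et al., 2023). One of our states implements a ratchet (see Reimann, 2002), and another uses the scoring rule of Brier (1950). Disturbances that travel along one-way coupled chains are known in physics as convective instability (Deissler and Kaneko, 1987; Pinto-Ramos et al., 2025). The task here is to prove that they persist, with density one, in the actual stochastic and asynchronous dynamics.

Sections 2 and 3 describe the games and the dynamics. Section 4 contains the results and their proofs. Section 5 discusses limitations, and Section 6 concludes.

## 2. Stochastic Games

An $n$-player stochastic game $\langle S,A,r,p,\gamma\rangle$ has a finite state set $S$, finite action sets $A^i$, stage-payoffs $r^i(s,a)$, transition probabilities $p(s'|s,a)$, and discount factors $\gamma_i\in[0,1)$. Player $i$ maximizes $\mathrm E\sum_{k\ge0}\gamma_i^k r^i(s_k,a_k)$. We fix $\bar\gamma\in(0,1)$ with $\gamma_i\le\bar\gamma$ for all $i$. Functions of actions are extended multilinearly to mixed actions.

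**Definition 1.** A game has *turn-based controllers* if, at each state $s$, the transition depends only on the action of one player $i_s$.

We evaluate the play through its continuation games, in the spirit of Kalai and Lehrer (1993).

**Definition 2.** Given a strategy profile and the history up to the state $s_k$, the *Nash gap* $\mathcal E_k$ is the largest amount by which a single player $i$ can raise the conditional expectation of $\sum_{l\ge k}\gamma_i^{l-k}r^i(s_l,a_l)$ by switching to another behavioral strategy.

Thus $\mathcal E_k\le\delta$ means that the continuation play is a $\delta$-Nash equilibrium of the infinite-horizon game. Stationarity is not required. Logit choice at temperature $\tau>0$ can by itself cost up to $\tau\ln|A^i|$ per stage, so the natural benchmark for the gap is
$$\delta_\tau:=\max_i\frac{\tau\ln|A^i|}{1-\gamma_i}.$$

## 3. Stochastic Fictitious Play

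### 3.1 The Dynamics

Epoch $t=1,2,\dots$ has $H_t$ stages, where $H_t$ is nondecreasing. Substage $\ell$ has depth $m=H_t-\ell$. For each depth $m$ and state $s$ there are beliefs $\hat\pi^i_m(s)$, $\hat Q^i_m(s,\cdot)$, $\hat v^i_m(s)$, and a visit counter $c_m(s)$. Define
$$(\mathcal Tv)^i(s,a):=r^i(s,a)+\gamma_i\sum_{s'}p(s'|s,a)v^i(s'),$$
$$b^i_m(s)(a^i)\ \propto\ \exp\big(\hat Q^i_m(s,a^i,\hat\pi^{-i}_m(s))/\tau\big).$$

When $s$ is visited at depth $m$, the players independently draw $a^i\sim b^i_m(s)$. With $\alpha=\alpha_{c_m(s)}$ and $\hat v_{-1}=0$, the new beliefs, marked by primes, are
$$
\begin{aligned}
\hat\pi^i_m(s)'&=(1-\alpha)\hat\pi^i_m(s)+\alpha a^i,\\
\hat v^i_m(s)'&=\hat Q^i_m\big(s,b^i_m(s),\hat\pi^{-i}_m(s)'\big),\\
\hat Q^i_m(s,\cdot)'&=(1-\alpha)\hat Q^i_m(s,\cdot)+\alpha(\mathcal T\hat v_{m-1})^i(s,\cdot).
\end{aligned}\tag{1}
$$
The counter then increases by one. Initially, counters are zero, $\hat\pi$ is uniform, $\hat Q=r$, and $\hat v^i_m(s)=\hat Q^i_m(s,b^i_m(s),\hat\pi^{-i}_m(s))$.

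For $H_t=t$, this is the dynamics of Sayin (2022) with the entropy perturbation and equal step sizes. The initial value of $\hat v$, which is unspecified there, is our convention.

### 3.2 The Play within an Epoch

Let $\mathcal F_t$ be the history through the last action of epoch $t-1$. Each depth occurs once per epoch, so all the responses $b_m$ used in epoch $t$ are $\mathcal F_t$-measurable. They form a Markov profile whose true values are
$$v_{-1}=0,\qquad Q_m=\mathcal Tv_{m-1},\qquad v^i_m(s)=Q^i_m(s,b_m(s)).$$

A deviation that begins at depth $m$ does not change the opponents' strategies in the rest of the epoch. The payoffs from later epochs contribute at most a constant times $\bar\gamma^m$ to its gain or loss.

## 4. Convergence Results

**Assumption 1.** The game has turn-based controllers. Each stage-game $r(s,\cdot)$ is identical-interest or two-player zero-sum. The graph with an edge $s\to s'$ whenever $p(s'|s,a)>0$ for some $a$ is strongly connected and aperiodic.

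**Assumption 2.** The step sizes are $\alpha_c=(c+1)^{-\rho}$ with $1/2<\rho\le1$.

These assumptions imply those of Sayin (2022). The case $\rho=1$ gives empirical averages.

**Theorem 1.** *For any $\gamma_1,\gamma_2\in(0,1)$, there exist a two-player four-state game satisfying Assumption 1 and constants $\Delta,\tau_0>0$ with the following property. Let $H_t=t$ and $0<\tau\le\tau_0$, and let Assumption 2 hold. Then the Nash gap $\mathcal E_{t,\ell}$ at substage $\ell$ of epoch $t$ satisfies*
$$\lim_{t\to\infty}\ \min_{t^{3/4}\le\ell\le t-t^{3/4}}\Pr\big(\mathcal E_{t,\ell}\ge\delta_\tau+\Delta\big)=1.$$
*In particular, the fraction of stages $k<K$ with $\mathcal E_k\ge\delta_\tau+\Delta$ tends to one in probability. All transition probabilities of the game are positive, and $r^1=r^2$ if $\gamma_1\ne\gamma_2$.*

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\rho<1$, and let $\tau>0$. If $H_t\to\infty$ and $H_t\le\ln\ln t$ for all large $t$, then*
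$$\lim_{K\to\infty}\frac1K\sum_{k<K}\mathrm E\,(\mathcal E_k-\delta_\tau)^+=0.$$
*If every stage-game is two-player zero-sum, it suffices that $H_t\to\infty$ and $H_t=o(\ln t)$.*

### 4.1 Proof of Theorem 1

The game has a *wheel* state, in which the players try to coordinate on an angle. Their beliefs rotate as long as a certain continuation payoff keeps changing sign. Once per quarter turn, Player 1 passes through a marked set of actions. The belief in that set then decays exponentially, and so acts as a timer.

In a *forecast* state one depth higher, Player 2 responds to the timer by running through a list of actions of alternating sign. This turns the wheel at the next depth. The timer keeps running after its own wheel has stopped, so the active period lengthens as it travels.

Throughout this proof, $\kappa>0$ is sufficiently small in terms of $\gamma_1,\gamma_2$. Constants in $O(\cdot)$ depend only on $\gamma_1,\gamma_2$. Constants $C$ may also depend on $\kappa,\tau,\rho$, but not on the depth or the time. The letter $n$ is an integer index, and $\langle\cdot,\cdot\rangle$ is the real inner product on $\mathbb C$.

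#### Step 1: The game

Set
$$q=80,\quad L=1500,\quad N=4\lceil\kappa^{-3}\rceil,\quad y_j=e^{-5j/\kappa},\quad \epsilon=e^{-10L/\kappa},\quad\tau_0=\epsilon^2.$$
Each player has actions $j=0,\dots,N-1$, also read as angles $2\pi j/N$. Since $Ne^{-\epsilon/\tau_0}\le\epsilon$, we have the following fact.

> **(L)** A logit response gives total probability at most $\epsilon$ to the actions that are worse than the best one by $\epsilon$ or more.

The marked set is $M=\{\theta:\operatorname{dist}(q\theta,40\pi\mathbb Z)\le0.1\}$. The states are $\mathsf W,\mathsf F,\mathsf P_+,\mathsf P_-$. At $\mathsf W$, Players 1 and 2 choose angles $\theta$ and $\phi$. At $\mathsf F$, only Player 2's action $j$ matters. Define:

| State | $u$ | $g$ | $h=(h_1,h_2)$ |
|---|---|---|---|
| $\mathsf W$ | $\cos(\theta-\phi)+\kappa q^{-2}\sin2q\theta$ | $-4\kappa q^{-2}\cos q\theta$ | $(0,\ \mathbf 1_M(\theta)/\gamma_2)$ |
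| $\mathsf F$ | $-y_j^2/2$ | $y_j$ | $((-1)^j/\gamma_1,\ 0)$ |

Let $\chi=1$ if $\gamma_1\ne\gamma_2$, and $\chi=-1$ otherwise. There is a unique decomposition $h=\mu\,(1,1)+\nu\,(\gamma_1,\chi\gamma_2)$, with $\mu,\nu=O(1)$.

For $s\in\{\mathsf W,\mathsf F\}$, let $\bar s$ be the other of these two states. At $s$, put
$$r^1=r^2=u+\epsilon^{-2}\mu,$$
$$p(s|s,a)=\epsilon,\qquad p(\bar s|s,a)=\epsilon+\epsilon^2g,\qquad p(\mathsf P_\pm|s,a)=\tfrac12(1-2\epsilon-\epsilon^2g\pm\epsilon^2\nu).$$
At $\mathsf P_\pm$, actions are irrelevant and the payoff vector is $\pm\epsilon^{-4}(1,\chi)$. The next state is $\mathsf W$ or $\mathsf F$ with probability $\epsilon$ each, and $\mathsf P_+$ or $\mathsf P_-$ with probability $\frac12-\epsilon$ each.

Player 1 controls $\mathsf W$, Player 2 controls $\mathsf F$, and every transition probability is at least $\epsilon/2$. Hence Assumption 1 holds.

At each depth $m\ge2$ we follow six *signals*. Each signal $X$ has an *input* $X^*$.

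- The signals $z_m,w_m,x_m$ are the means of $e^{\mathrm i\theta},e^{\mathrm i\phi},\mathbf 1_M(\theta)$ under $\hat\pi_m(\mathsf W)$. The signal $\sigma_m$ is the mean of $(-1)^j$ under $\hat\pi^2_m(\mathsf F)$. Their inputs are the same means under $b_m$.
- The signal $\tilde x_m$ is the running average, over visits to $(m,\mathsf F)$ and with the step sizes of (1), of the input $\tilde x^*_m=\gamma_2\epsilon^2\hat v^2_{m-1}(\mathsf W)$.
- The signal $\tilde\sigma_m$ is the corresponding average, over visits to $(m,\mathsf W)$, of $\tilde\sigma^*_m=\gamma_1\epsilon^2\hat v^1_{m-1}(\mathsf F)$.

The last two signals start at zero. Define also
$$G(\theta,\sigma)=\kappa q^{-2}(\sin2q\theta-4\sigma\cos q\theta),\qquad f(\xi,\sigma)=\cos2\xi+2\sigma\sin\xi,$$
so that $\partial_\theta G=(2\kappa/q)f(q\theta,\sigma)$. Write $\simeq$ for equality up to $O(\epsilon)$ and a term that does not depend on the player's own action.

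**Lemma 1.** *All signals and inputs are $O(1)$. For $m\ge2$, at the start of any epoch:*

*(a) Once the state concerned has been visited at depth $m$,*
$$\hat Q^i_m(\mathsf W,\theta,\phi)\simeq\cos(\theta-\phi)+G(\theta,\tilde\sigma_m),\qquad \hat Q^2_m(\mathsf F,j)\simeq y_j\tilde x_m-y_j^2/2.$$
*The same formulas hold for $Q_m$, with $\sigma^*_{m-1},x^*_{m-1}$ in place of $\tilde\sigma_m,\tilde x_m$.*

*(b) Once both states have been visited twice at depth $m$, we have $\tilde x^*_{m+1}=x_m+O(\epsilon)$ and $\tilde\sigma^*_{m+1}=\sigma_m+O(\epsilon)$.*

*(c) The difference $\hat Q^i_m(\mathsf W,\theta,\phi)-\cos(\theta-\phi)$ is always a $\pi/2$-periodic function of $\theta$ alone.*

*Proof.* Choose $B_1=O(\epsilon^{-2})$ with $|u|+\epsilon^{-2}\max(|\mu|,|h_1|,|h_2|)\le B_1/2$, and let $B_2=2\epsilon B_1/(1-\bar\gamma)$. Call a value function or $Q$-function *admissible* if it is bounded by $B_1$ at $\mathsf W,\mathsf F$ and is within $B_2$ of $r$ at $\mathsf P_\pm$. Then $r$ is admissible.

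Let $v$ be admissible, and put $e_\pm=v^i(\mathsf P_\pm)-r^i(\mathsf P_\pm)$. For $s\in\{\mathsf W,\mathsf F\}$, substitution gives
$$
\begin{aligned}
(\mathcal Tv)^i(s,a)={}&u+\epsilon^{-2}h_i+g\,\gamma_i\epsilon^2v^i(\bar s)\\
&+\gamma_i\big[\epsilon v^i(\mathsf W)+\epsilon v^i(\mathsf F)+(\tfrac12-\epsilon)(e_++e_-)\big]\\
&+\tfrac12\gamma_i\epsilon^2\big[\nu(e_+-e_-)-g(e_++e_-)\big].
\end{aligned}\tag{2}
$$
The second line is $O(\epsilon^{-1})$ and does not depend on $a$. The third is $O(\epsilon)$. In particular, (2) is bounded by $B_1$. At $\mathsf P_\pm$ we have $|\mathcal Tv-r|\le2\epsilon B_1+\bar\gamma B_2=B_2$. So $\mathcal Tv$ is admissible, and by induction so are all $\hat Q_m,\hat v_m,Q_m,v_m$ with $m\ge0$.

Since $\alpha_0=1$, after the first visit $\hat Q_m(s,\cdot)$ is a running average of expressions (2). This gives the formulas for $\hat Q_m$. It also gives $\epsilon^2\hat Q^i_m=h_i+O(\epsilon)$, which implies (b). Likewise $\epsilon^2Q^i_{m-1}=h_i+O(\epsilon)$, which gives the formulas for $Q_m$.

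Part (c) holds because $\sin2q\theta$, $g$, $\mu$ and $\nu$ are $\pi/2$-periodic at $\mathsf W$. $\square$

#### Step 2: The players coordinate on an angle

The beliefs start at the unstable point $z=w=0$. We need a quantitative escape estimate, in the spirit of Pemantle (1990), that holds whatever the other depths do. The symmetry in Lemma 1(c) makes this possible.

**Lemma 2.** *Fix $m\ge2$, and let $\Phi_c$ be the value of $\langle z_m,w_m\rangle$ after $c$ visits to $(m,\mathsf W)$. Suppose that $\sum_{n\le c<c_2}\alpha_c\ge\sqrt n$. Then, given any history through the $n$th visit,*
$$\Pr\big(\Phi_c<1/100\text{ for all }n\le c\le c_2\big)\le Cn^{-2}.$$

*Proof.* We may assume that $n$ is large. Condition Player 1's action on its orbit under quarter turns, and let $w_1,w_2$ be the coordinates of $w$ along the axes of this orbit. By Lemma 1(c), the conditional mean of $\langle e^{\mathrm i\theta},w\rangle$ is
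$$\frac{w_1\sinh(w_1/\tau)+w_2\sinh(w_2/\tau)}{\cosh(w_1/\tau)+\cosh(w_2/\tau)}\ \ge\ \frac{|w|}3\tanh\frac{|w|}{2\tau}.$$
Moreover $|z^*|\le|w|/\tau$. Indeed, for fixed $\hat Q$, the mean $z^*$ vanishes at $w=0$, and its Jacobian in $w$ is a covariance matrix divided by $\tau$. The same bounds hold with the players exchanged.

Put $R=\max(|z|,|w|)$ and $D=\langle z^*,w\rangle+\langle z,w^*\rangle$. Since $\tau\le1/100$, concavity of $\tanh$ gives $D\ge3R\min(R,0.1)$. While $\Phi<1/100$, we have $\Phi^+\le R\min(R,0.1)$. Hence $D-2\Phi^+\ge R^2/10$.

Let $V=\Phi+\eta|z|^2$ with $\eta=\tau/100$, so that $|V|\le2R^2$. The conditional drift at a visit with $\Phi<1/100$ is
$$
\begin{aligned}
\mathrm E[V'-V]&=\alpha\big(D-2V+2\eta\langle z^*,z\rangle\big)+\eta\alpha^2+\alpha^2\big(V-D-2\eta\langle z^*,z\rangle+\langle z^*,w^*\rangle\big)\\
&\ge\alpha\big(2V^-+R^2/20\big)+\eta\alpha^2 .
\end{aligned}
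$$
Here we used that the last bracket in the first line has size at most $CR^2$, and that $\alpha$ is small. Also $|V'-V|\le C\alpha(R+\alpha)$.

Let $c_1=n^p$, with an integer $p$ chosen below. Put $\bar\alpha_c=\alpha_{\min(c,c_1)}$ and $X_c=V_c/\bar\alpha_c$. Then
$$X_{c+1}-X_c=\frac{V_{c+1}-V_c+V_c(1-\bar\alpha_{c+1}/\bar\alpha_c)}{\bar\alpha_{c+1}},\qquad 0\le1-\frac{\bar\alpha_{c+1}}{\bar\alpha_c}\le\alpha_c,\qquad\frac{\alpha_c}{\bar\alpha_{c+1}}\le2.$$
So this increment has conditional mean at least
$$d_c:=\frac{\alpha_c}{\bar\alpha_{c+1}}\Big(\frac{R^2}{20}+\eta\alpha_c\Big).$$
Its absolute value is at most $C$, and its square is at most $Cd_c$. Furthermore, $d_c\ge\alpha_c|X_c|/40$ always, and $d_c\ge\eta\alpha_c$ for $c<c_1$.

For a large constant $\Gamma$, let $\varsigma(X)=\sqrt{X^2+\Gamma^2}$ and $\Psi=\varsigma-X>0$. Then $\Psi'=-\Psi/\varsigma$ and $\Psi\ge\Gamma^2/(2\varsigma)$. Within distance $\Gamma/2$ of $X$, the second derivative $\Psi''=\Gamma^2/\varsigma^3$ is at most $16\Psi(X)/\varsigma(X)^2$. Taylor's formula therefore yields, conditionally,
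$$\mathrm E\,\Psi(X_{c+1})\le\Psi(X_c)\Big(1-\frac{d_c}{2\varsigma(X_c)}\Big).$$

Let $Y_c=\Psi(X_c)$ until $\Phi$ first reaches $1/100$, and $Y_c=0$ from then on. This is a nonnegative supermartingale with $Y_n\le Cn$. When $c<c_1$ or $X_c\ge1$, it contracts in mean by a factor $1-\beta\alpha_c$, where $\beta>0$ does not depend on $p$.

Choose $p$ with $\beta(p-1)\ge3$. Since $\sum_{n\le c<c_1}\alpha_c\ge(p-1)\ln n-1$, we get $\mathrm EY_{c_1}\le Cn^{-2}$. By the maximal inequality, the probability that $X_c<1$ at some $c\ge c_1$ before $\Phi$ reaches $1/100$ is at most $Cn^{-2}$.

Set $Y$ to zero at that event too. The resulting process contracts at every step, so its mean at $c_2$ is at most $Cne^{-\beta\sqrt n}$. Its nonzero values are at least $n^{-p}/C$. Markov's inequality completes the proof. $\square$

#### Step 3: A description in continuous time

In epoch $t$, depth $m$ has *age* $k=t-m$, which is also its substage index. Put
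$$\lambda_k=\epsilon^{1-\rho}k^{-\rho},\qquad T_k=\kappa\sum_{1\le j<k}\lambda_j.$$
For $T_k\le T<T_{k+1}$, let $X(T)$ be the value of a signal or input at the start of the epoch in which its own depth has age $k$. *Block $n$* is the interval $[nL,(n+1)L)$, and $K_n$ is the age at time $nL$. Note that $K_n\ge n^2/C$.

Call depth $m$ *$n$-regular* if the following hold, with the implied constants fixed as in the proof of Lemma 3.

- **(R1)** At time $nL$, its counters at $\mathsf W$ and $\mathsf F$ are at least $\epsilon^{-2}$.
- **(R2)** Each of its six signals satisfies, for all $nL\le T'\le T$,
$$X(T)=e^{-(T-T')/\kappa}X(T')+\frac1\kappa\int_{T'}^Te^{-(T-U)/\kappa}X^*(U)\,dU+O(\epsilon).$$
- **(R3)** $\langle z_m,w_m\rangle\ge1-O(\kappa)$ at all times $T\ge nL+1$.

An $n$-regular depth is also $(n+1)$-regular. Neighboring depths differ in age by one, and under (R1) a single update moves a signal by $O(\epsilon)$. So if depth $m$ is $n$-regular, Lemma 1(b) gives
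$$\tilde x^*_{m+1}(T)=x_m(T)+O(\epsilon),\qquad\tilde\sigma^*_{m+1}(T)=\sigma_m(T)+O(\epsilon)\qquad(T\ge nL).\tag{3}$$

At the start of an epoch, call a depth *primed* if it is still unused, or if it has age $k$ and satisfies two conditions: its counters at $\mathsf W,\mathsf F$ are within $2$ of $\epsilon k$, and both players have chosen action $0$ at all its visits to $\mathsf W$.

**Lemma 3.** *Suppose that, at the start of epoch $t$, depth $m\ge2$ is primed and $k=t-m\le K_n$. Then $\Pr(m\text{ is not }n\text{-regular}\mid\mathcal F_t)\le Cn^{-2}$.*

*Proof.* Let $n$ be large and $k'=\max(k,n)\le K_n$. Given any history, each of $\mathsf W,\mathsf F$ is the next state with probability within $\epsilon^2$ of $\epsilon$. By Azuma's inequality, both counters equal $\epsilon j(1+O(\epsilon))$ at all ages $j\ge k'$, except with probability $Ce^{-n/C}$. This gives (R1).

On this event, each signal, indexed by age, satisfies
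$$X_{j+1}=X_j+(1-e^{-\lambda_j})\big(X^*_j-X_j+O(\epsilon)\big)+\omega_j .$$
Here $\omega_j$ is the update minus its conditional mean just before the state is drawn. We set $\omega_j=0$ if the counter is below $\epsilon j/2$, so the $\omega_j$ are martingale differences bounded by $Cj^{-\rho}$. By the maximal form of Azuma's inequality, their partial sums from $k'$ stay within $\epsilon$, except with probability $C\exp(-n^{2\rho-1}/C)$. Solving the recursion and summing by parts gives (R2), in fact for all $T'\ge T_{k'}$.

Next, $\langle z,w\rangle\ge1/100$ at some age in $[k',K_n]$, except with probability $Cn^{-2}$. If $k\ge n$, this holds because $z=w=1$ at age $k$. Otherwise, apply Lemma 2 with $c_2=\lfloor\epsilon K_n/2\rfloor$, for which $\sum_{n\le c<c_2}\alpha_c\ge n/C-2\sqrt n\ge\sqrt n$.

From that age on, let $\bar z,\bar w$ solve
$$\kappa\dot{\bar z}=z^*-\bar z,\qquad\kappa\dot{\bar w}=w^*-\bar w,\tag{4}$$
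starting from $z,w$. (The bars do not denote conjugation.) By (R2), they stay within $O(\epsilon)$ of $z,w$. Lemma 1(a) and (L) give $\langle z^*,w\rangle\ge|w|-O(\kappa)$ and $\langle z,w^*\rangle\ge|z|-O(\kappa)$. Hence, while $\bar\Phi=\langle\bar z,\bar w\rangle\ge1/200$,
$$\kappa\dot{\bar\Phi}\ge|\bar z|+|\bar w|-2\bar\Phi-O(\kappa)\ge2\sqrt{\bar\Phi}-2\bar\Phi-O(\kappa)\ge\frac{1-\bar\Phi}{15}-O(\kappa).$$
So $\bar\Phi\ge1-O(\kappa)$ from one time unit later on, which gives (R3). $\square$

#### Step 4: The motion of a wheel

**Lemma 4.** *Suppose that depths $m-1$ and $m$ are $n$-regular. For $T\ge nL+1$, we have $|\tilde\sigma_m|\le1+O(\kappa)$, and there is a Lipschitz function $\xi_m$ with*
$$\dot\xi_m=f(\xi_m,\tilde\sigma_m)+O(\sqrt\kappa).\tag{5}$$
*At each such time there are angles $\theta^\circ,\phi^\circ$ with $q\theta^\circ=\xi_m+O(\sqrt\kappa)$ such that $b^1_m(\mathsf W)$ and $b^2_m(\mathsf W)$ put probability at least $1-\epsilon$ within $\kappa^2$ of $\theta^\circ$ and $\phi^\circ$, respectively.*

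*Proof.* The bound on $\tilde\sigma_m$ follows from (R2) and (3).

Start (4) at time $nL$. By (R3), $|\bar z|$ and $|\bar w|$ are $1-O(\kappa)$, and they have continuous arguments $\theta_z,\theta_w$ with $d:=\theta_z-\theta_w=O(\sqrt\kappa)$.

Up to $\simeq$, Player 1's payoff is $|\bar w|\cos(\theta-\theta_w)+G(\theta,\tilde\sigma_m)$. The function $G$ and its first two derivatives are $O(\kappa)$. So this payoff has a unique maximizer $\theta^\circ$ on the circle, and the first-order condition gives
$$\theta^\circ=\theta_w+(2\kappa/q)f(q\theta_w,\tilde\sigma_m)+O(\kappa^2).$$
Angles farther than $\kappa^2$ from $\theta^\circ$ lose at least $\kappa^4/4$, while the nearest action loses $O(\kappa^6)$. Thus (L) applies. The same argument applies to Player 2 with $\phi^\circ=\theta_z$.

It follows that $z^*=e^{\mathrm i\theta^\circ}+O(\kappa^2)$ and $w^*=e^{\mathrm i\theta_z}+O(\kappa^2)$. By (4),
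$$\kappa(\dot\theta_z+\dot\theta_w)=\frac{\sin(\theta^\circ-\theta_w-d)}{|\bar z|}+\frac{\sin d}{|\bar w|}+O(\kappa^2)=\frac{2\kappa}qf(q\theta_w,\tilde\sigma_m)+O(\kappa^{3/2}).$$
Take $\xi_m=q(\theta_z+\theta_w)/2$. $\square$

Since $f=1-2\sin^2\xi+2\sigma\sin\xi$, for $|\sigma|\le1$ we have $|f|\le3$, and
$$f\ge0.52\quad\text{whenever }\operatorname{dist}(\xi,\pi\mathbb Z)\le0.2.\tag{6}$$
Also $f(\xi,(-1)^k)\ge1$ on $[k\pi,(k+1)\pi]$. Let $Z=\{\xi:\operatorname{dist}(\xi,40\pi\mathbb Z)\le0.2\}$. Lemma 4 has the following consequences.

- **(W1)** We have $|\dot\xi_m|\le3.1$, and $\dot\xi_m\ge1/2$ within $0.2$ of $\pi\mathbb Z$. So $\lfloor\xi_m/\pi\rfloor$ never decreases. Each visit to $Z$ lasts at most $0.8$ time units, and distinct visits are at least $40$ units apart.
- **(W2)** If $\lfloor\xi_m/\pi\rfloor=k$ and $\tilde\sigma_m=(-1)^k+O(\kappa)$ for the next $4$ time units, then $\lfloor\xi_m/\pi\rfloor$ increases during that time.
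- **(W3)** We have $x^*_m\le\epsilon$ when $\xi_m\notin Z$, and $x^*_m\ge1-\epsilon$ when $\xi_m$ is within $0.05$ of $40\pi\mathbb Z$.

#### Step 5: Activity spreads

Call depth $m$ *charged in block $n$* if $x_m(T^\circ)\ge1/2$ for some $T^\circ$ in that block.

**Lemma 5.** *Suppose that depths $m-1,\dots,m+2$ are $n$-regular and depth $m$ is charged in block $n$. Then depth $m+2$ is charged in both block $n+1$ and block $n+2$.*

*Proof.* Since $x_m^*\ge0$, (R2) gives
$$x_m(T)\ge e^{-(T-U)/\kappa}x_m(U)-O(\epsilon)\qquad(T^\circ\le U\le T).\tag{7}$$
In particular, $x_m(T)\ge e^{-3L/\kappa}/4$ throughout blocks $n+1$ and $n+2$. This is much larger than $\epsilon/\kappa$.

Take any interval of length $33$ in these blocks. By (W1), it contains an interval $[T',T'+16]$ on which $\xi_m\notin Z$. On the latter, (W3) and (R2) show that (7) is an equality up to $O(\epsilon)$. By (R2) and (3),
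$$\tilde x_{m+1}(T)=e^{-(T-T^\circ)/\kappa}\tilde x_{m+1}(T^\circ)+\frac1\kappa\int_{T^\circ}^Te^{-(T-U)/\kappa}x_m(U)\,dU+O(\epsilon).\tag{8}$$
By (7), the first term is $O(x_m(T))$, and the integrand lies between $0$ and $x_m(T)+O(\epsilon)$. For $T'\le U\le T\le T'+16$, the integrand equals $x_m(T)+O(\epsilon)$. Therefore, on $[T'+0.1,T'+16]$, the ratio $\tilde x_{m+1}/x_m$ lies between $1$ and $O(1/\kappa)$. On that interval,
$$-\kappa\ln\tilde x_{m+1}(T)=\vartheta(T)+O\big(\kappa\ln(1/\kappa)\big),\qquad\vartheta(T):=-\kappa\ln x_m(T')+T-T'.$$

The range of $\vartheta$ on that interval has length $15.9$ and lies in $[0,3L+1]$. So it contains $[5(j-1),5j]$ for two consecutive values $1\le j\le900$. When $\vartheta(T)\in[5(j-1)+0.1,\,5j-0.1]$, we have $y_j\le\tilde x_{m+1}(T)\le y_{j-1}/2$. The scores $y\tilde x_{m+1}-y^2/2$ then compare as follows:

- action $j$ scores at least $y_j\tilde x_{m+1}/2$;
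- earlier actions score at most $0$;
- later actions score at most $y_j\tilde x_{m+1}/4$.

Thus $j$ is best by a margin of at least $y_j^2/4\gg\epsilon$. By (L), $\sigma^*_{m+1}=(-1)^j+O(\epsilon)$ for $4.8$ time units. Applying (R2) twice, together with (3), gives $\tilde\sigma_{m+2}=(-1)^j+O(\kappa)$ during the last $4$ of these units.

Both signs therefore occur in this way in every interval of length $33$. By (W1) and (W2), $\lfloor\xi_{m+2}/\pi\rfloor$ increases in every such interval. Each block contains $45$ such intervals, so in each of the two blocks $\xi_{m+2}$ crosses an entire interval $[40\pi k-0.05,\,40\pi k+0.05]$. A crossing takes at least $0.03$ time units. At its end, (W3) and (R2) give $x_{m+2}\ge1-e^{-0.03/\kappa}-O(\epsilon)\ge1/2$. $\square$

#### Step 6: Activity prevents equilibrium

Let $\Delta_0=y_{900}^2/4=e^{-6L/\kappa}/4$.

**Lemma 6.** *Suppose that depths $m-1,m,m+1$ are $n$-regular and depth $m$ is charged in block $n$. Consider any epoch in which depth $m$ has an age $k$ with $T_k$ in block $n+2$. Then, at $(m,\mathsf W)$ or at $(m+1,\mathsf F)$, some player puts probability at least $1-\epsilon$ on actions that are at least $\Delta_0$ worse than her best reply under the true payoffs $Q$ and the true opponent strategy $b$.*

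*Proof.* Suppose first that $\xi_m(T_k)\notin Z$. Depth $m+1$ is at time $T=T_{k-1}$, and $1\le T-T^\circ\le3L$. By (7) and (8),
$$\tilde x_{m+1}(T)\ge e^{-(T-T^\circ)/\kappa}\Big(\frac{T-T^\circ}{2\kappa}-O(1)\Big)-O(\epsilon)\ge y_{900}.$$
Under her beliefs, Player 2 thus prefers action $900$ to each $j>900$ by at least $y_{900}^2/4-O(\epsilon)$. By (L), she chooses $j\le900$ with probability at least $1-\epsilon$. However, $x^*_m\le\epsilon$, so her true payoff is $\simeq-y_j^2/2$ by Lemma 1(a). Action $L$ beats every $j\le900$ by at least $\Delta_0$.

Suppose next that $\xi_m(T_k)\in Z$. At $(m,\mathsf W)$, both true payoffs are $\simeq\Pi(\theta,\phi):=\cos(\theta-\phi)+G(\theta,\sigma^*_{m-1})$. By (6),
$$(\partial_\theta+\partial_\phi)\Pi(\theta^\circ,\phi^\circ)=(2\kappa/q)f(q\theta^\circ,\sigma^*_{m-1})\ge\kappa/q.$$
So one of the two partial derivatives is at least $\kappa/(2q)$. The second derivatives are bounded by $2$, so it stays at least $\kappa/(4q)$ while both angles move by at most $\kappa/(16q)$. Let the corresponding player raise her angle by a multiple of $2\pi/N$ between $\kappa/(40q)$ and $\kappa/(20q)$. By Lemma 4, this improves each action within $\kappa^2$ of her central angle by at least $\kappa^2/(160q^2)-O(\epsilon)\ge\Delta_0$. $\square$

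#### Step 7: Activity starts and fills the epoch

Consider substage $\ell$ of epoch $t$, with $t^{3/4}\le\ell\le t-t^{3/4}$. Let $m=t-\ell-2$ be the depth two stages later, and let $T_{\ell+2}$ lie in block $n+2$. Uniformly in $\ell$, we have $n\to\infty$ and $n=O(\sqrt t)$. In particular, $m\ge2n+3$ for large $t$.

Fix a large $n_0$ and put $K=K_{n_0}$. Define a script of states as follows. Substage $j$ has state $\mathsf W$ if $\lfloor\epsilon j\rfloor>\lfloor\epsilon(j-1)\rfloor$, state $\mathsf F$ just after each $\mathsf W$, and state $\mathsf P_+$ otherwise.

Say that *trial $d$ succeeds* if, in epochs $d+1,\dots,d+K-1$, all stages of depth at least $d$ follow the script, with actions $(0,0)$ at $\mathsf W$. This prescribes at most $K^2$ stages. All transition and action probabilities are bounded below. So, given $\mathcal F_{d+1}$, the trial succeeds with probability at least some $p_0>0$ that does not depend on $d$.

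Suppose that trial $d\ge2$ succeeds. At the start of epoch $d+K$, all depths at least $d$ are primed and have age at most $K$. Also, $x_{d+1}=1$ at age $K-1$. Hence $x_{d+1}\ge1/2$ at age $K$, and depth $d+1$ is charged in block $n_0$. By Lemma 3 and a union bound, with conditional probability at least $1-C/n_0$,
$$\text{depth }d+e\text{ is }(n_0+\lfloor e/4\rfloor)\text{-regular for every }e\ge0.\tag{9}$$

On this event, Lemma 5 and induction on $j$ show that depth $d+1+2j$ is charged in every block from $n_0+j$ to $n_0+2j$. The regularity needed at step $j$ follows from (9), since $\lfloor(2j+3)/4\rfloor\le j$.

We use trials with $d=m-1-2j$ and $(n-n_0)/2\le j\le n-n_0$. Select values of $d$ spaced $2K$ apart, so that the trials occupy disjoint sets of epochs. Their number tends to infinity with $n$, so the probability that none succeeds tends to zero.

The event that $d$ is the first selected success belongs to $\mathcal F_{d+K}$. Given this event, (9) holds with probability at least $1-C/n_0$, and then the hypotheses of Lemma 6 hold for $(m,n)$. Letting $t\to\infty$ and then $n_0\to\infty$, we conclude that those hypotheses hold with probability tending to one, uniformly in $\ell$.

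The conclusion of Lemma 6 is a property of the profile $b$ of epoch $t$, so it is known at the start of that epoch. Let the player it identifies switch to her best reply at that depth and state. From substage $\ell$, this pair is reached within two stages with probability at least $\epsilon/2$. By Section 3.2,
$$\mathcal E_{t,\ell}\ge\tfrac14\big(\min_i\gamma_i\big)^2\epsilon\Delta_0-C\bar\gamma^m.$$
Take $\Delta=(\min_i\gamma_i)^2\epsilon\Delta_0/12$. Since $\delta_\tau\le\epsilon^2\ln N/(1-\bar\gamma)\le\Delta$, the gap is at least $\delta_\tau+\Delta$ for large $t$.

The excluded substages have density zero, so the statement about the fraction of stages follows from Markov's inequality. $\square$

### 4.2 Proof of Theorem 2

We bound the average residual at each depth by the one at the depth below. This requires neither convergence of the beliefs nor isolated equilibria. Constants $C$ now depend only on the game, $\tau$ and $\rho$.

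**Windows.** Fix a large $t$, and split epochs $1,\dots,t$ into windows of $J=\lceil t^{(1+\rho)/2}\rceil$ epochs. Call a window *settled* if it is complete, it is not the first, and the epoch length is a constant $H$ on it and on the preceding window. At most $2H_t+2$ windows are not settled, and together they contain $o(t)$ stages.

Fix a settled window. For $m<H$, let $k_m\in[J,t]$ be the number of earlier epochs that used depth $m$, and put $\lambda_m=k_m^{-\rho}$. Then $\lambda_{m-1}\le\lambda_m$, and
$$\lambda_m+\frac1{J\lambda_m}\le\zeta:=J^{-\rho}+\frac{t^\rho}J\le Ct^{-1/C}.$$

The beliefs $\hat Q$ are uniformly bounded, so each action has probability at least some $b_0>0$. By Assumption 1, there are $d$ and $p_1>0$ with the following property. Given $\mathcal F_{t'}$, each pair $(m,s)$ available in epoch $t'+d$ is visited in that epoch with probability at least $p_1$.

Azuma's inequality along residue classes modulo $d$ now shows that $c_m(s)\ge k_m/C$ at the start of the window, except with probability $Ce^{-J/C}$. Moreover, after $c$ visits, $\hat\pi_m(s)$ is an average of observed actions with deterministic weights at most $\alpha_{c-1}$, so Azuma's inequality applies to it too. Hence, outside an event of probability $C\exp(-t^{1/C})$, throughout the window and for all $m<H$ and $s$,
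$$\lambda_m/C\le\alpha_{c_m(s)}\le C\lambda_m,\qquad\text{and all entries of }\hat\pi_m(s)\text{ are at least }b_0/2.$$
All functions used below are bounded, so the exceptional event is absorbed in the error terms.

**Residuals.** Put $\bar v^i_m(s)=\hat Q^i_m(s,b^i_m(s),\hat\pi^{-i}_m(s))$ and $\bar v_{-1}=0$. This is a smooth function of the current beliefs, and $|\bar v_m-\hat v_m|\le C\lambda_m$. Using Euclidean norms, define
$$R_m(s)=(\mathcal T\bar v_{m-1}-\hat Q_m)(s,\cdot),\qquad D_m(s)=b_m(s)-\hat\pi_m(s),$$
$$e_m=\sum_s\big(|R_m(s)|+|D_m(s)|\big),\qquad e_{-1}=0.$$
Write $\|X\|^2$ for the average of $\mathrm E|X|^2$ over the epochs of the window.

Fix $(m,s)$, abbreviate $R=R_m(s)$ and $D=D_m(s)$, and let $I$ indicate a visit to $(m,s)$ in the current epoch. Both residuals change by at most $C\lambda_m$ per epoch. Comparing epochs $d$ apart gives
$$\|R\|^2\le C(\|IR\|^2+\zeta),\qquad\|D\|^2\le C(\|ID\|^2+\zeta).\tag{10}$$

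In one epoch, $\hat Q_m(s,\cdot)$ changes by $\alpha IR$, up to $C\lambda_m^2$. By Taylor's formula, the change in $\bar v_{m-1}$ has conditional mean of size at most $C(\lambda_me_{m-1}+\lambda_m^2)$. Thus
$$\mathrm E\big[|R'|^2-|R|^2\big]\le\lambda_m\,\mathrm E\big[-I|R|^2/C+C|R|e_{m-1}\big]+C\lambda_m^2.$$
Sum over the window, and use (10) and the Cauchy–Schwarz inequality. This gives $\|R\|^2\le C(\|R\|\|e_{m-1}\|+\zeta)$, and therefore
$$\|R\|^2\le C(\|e_{m-1}\|^2+\zeta).\tag{11}$$

**Lyapunov functions.** By turn-based control, $\hat Q^i_m(s,a)-r^i(s,a)$ depends only on $a^{i_s}$. Let $g$ be this function for the controller $i=i_s$. As observed by Sayin (2022), the responses $b_m(s)$ are those of a game $\tilde u$ of the same type as $r(s,\cdot)$. In the identical-interest case, every player receives $r^{i_s}+g$. In the zero-sum case, the controller receives $r^{i_s}+g$ and the opponent receives its negative.

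We use the Lyapunov functions of Hofbauer and Sandholm (2002) and Hofbauer and Hopkins (2005). With $\mathcal H$ denoting entropy, they are, in the two cases respectively,
$$\Lambda=-\tilde u(\hat\pi)-\tau\sum_i\mathcal H(\hat\pi^i),\qquad \Lambda=\tau\sum_i\Big[\ln\sum_{a^i}e^{\tilde u^i(a^i,\hat\pi^{-i})/\tau}-\mathcal H(\hat\pi^i)\Big].$$
In both cases, the derivative in $\hat\pi$ in the direction $D$ is
$$-\tau\sum_i\langle\ln b^i-\ln\hat\pi^i,\ b^i-\hat\pi^i\rangle\le-\tau|D|^2.$$
This uses $\tilde u^i(\cdot,\hat\pi^{-i})=\tau\ln b^i+\text{const}$. In the zero-sum case it also uses $\sum_i\tilde u^i(b^i,D^{-i})=-\sum_i\tilde u^i(D^i,\hat\pi^{-i})$.

The gradient of $\Lambda$ in $g$ is $-\hat\pi^{i_s}$ in the first case and $D^{i_s}$ in the second. Its second derivatives are bounded where the entries of $\hat\pi$ are at least $b_0/4$. Hence
$$\mathrm E[\Lambda'-\Lambda]\le\lambda_m\,\mathrm E\big[-I|D|^2/C+C|\nabla_g\Lambda|\,|R|\big]+C\lambda_m^2.$$
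Summing over the window and using (10) yields
$$\|D\|^2\le\begin{cases}C(\|R\|+\zeta)&\text{at an identical-interest state},\\ C(\|R\|^2+\zeta)&\text{at a zero-sum state}.\end{cases}\tag{12}$$

**Recursion over depths.** Let $\varepsilon_m=\|e_m\|^2+\zeta$, so that $\varepsilon_{-1}=\zeta$. These numbers are bounded. By (11) and (12), $\varepsilon_m\le C\sqrt{\varepsilon_{m-1}}$. For $m<H\le\ln\ln t$, it follows that
$$\varepsilon_m\le C\zeta^{2^{-H}}\le C\exp\big(-(\ln t)^{1-\ln2}/C\big)\to0.$$
If all states are zero-sum, then $\varepsilon_m\le C\varepsilon_{m-1}$. Hence $\varepsilon_m\le C^{H_t}\zeta\to0$ whenever $H_t=o(\ln t)$. Both bounds are uniform over settled windows.

**From residuals to the Nash gap.** By the definitions of $R_m$ and $D_{m-1}$,
$$|Q_m-\hat Q_m|_\infty\le\bar\gamma\,|Q_{m-1}-\hat Q_{m-1}|_\infty+C(e_m+e_{m-1}).$$
A logit response is $\tau\ln|A^i|$-optimal under the beliefs. So the true gain from deviating only at depth $m$ is at most $\tau\ln|A^i|+C\sum_{j\le m}\bar\gamma^je_{m-j}$.

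Within an epoch, the gain from any deviation is at most the discounted sum of these one-stage gains. By Section 3.2, at a stage of depth $m$,
$$\mathcal E\le\delta_\tau+C\sum_{j\le m}(j+1)\bar\gamma^je_{m-j}+C\bar\gamma^m.$$
The average of $\mathrm E(\mathcal E-\delta_\tau)^+$ over the stages of a settled window is therefore at most $o(1)+C/H$. The other windows contain $o(t)$ stages, and $t/\sum_{t'\le t}H_{t'}\to0$. This proves the theorem. $\square$

## 5. Discussion

**The Critical Growth Rate:** For $\rho<1$, epochs of length $\ln\ln t$ always work, and epochs of length $t$ can fail. The theorems do not locate the threshold between the two. Step 7 uses the fact that neighboring depths have almost the same age, so slower schedules need a different argument for starting the activity.

**The Size of the Gap:** The constant $\Delta$ does not depend on the temperature or the step sizes, but it is extremely small compared with the payoffs. In strategy space, the failure is nearly maximal. By Lemma 6 and (L), a player's strategy is at total variation distance at least $1-2\epsilon$ from her logit response to the actual play. A small example with a large payoff gap would be of interest.

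**Other Step Sizes:** Theorem 1 includes empirical averaging, whereas Theorem 2 requires $\rho<1$. Neither theorem covers separate timescales for $\hat\pi$ and $\hat Q$. The limits hold in probability or in mean, and almost sure versions are not claimed.

## 6. Conclusion

Convergence at every fixed depth does not imply that learning over growing horizons produces equilibrium play. With linearly growing epochs, stochastic fictitious play can be out of equilibrium at almost every stage, even when the players receive the same stage-payoffs and differ only in patience. With slowly growing epochs and $\rho<1$, the same updates lead to equilibrium play in the infinite-horizon game, up to the smoothing error.
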